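# FUNCTIONAL CALCULUS AND THE ORDER OF VALIDITY OF EDGEWORTH EXPANSIONS AND THE ITERATED BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a functional of a distribution on the real line, with a Taylor expansion at $F$ whose coefficients are bounded in the $p$-variation norm, $2<p\le\infty$. The case $p=\infty$ is the Kolmogorov distance. We impose a condition of Cramér type on the influence function alone, indexed by a dimension $D\in(0,1]$. If $T$ has enough derivatives, the Edgeworth expansion of $T(F_n)$ has error $O(n^{-\beta})$ for every $\beta<\beta^*=\frac12+\frac1{2(1-D+D/p)}$. This exponent is best possible when $3/2<\beta^*<\infty$.

For the Kolmogorov distance, the condition with $D=1$ is necessary and sufficient for all smooth functionals with a given influence function to have expansions of every order. Cramér's condition is not sufficient. In the same setting, the condition implies that $m$ iterations of the bootstrap give coverage error $O(n^{-m/2})$, for every $m$. M- and L-estimators with smooth score and weight functions are treated as applications.

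*Keywords:* Cramér's condition, Edgeworth expansion, iterated bootstrap, Kolmogorov distance, $p$-variation, L- and M-estimators.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ on $\mathbf R$, let $F_n$ be their empirical distribution function, and let $T(F_n)$ estimate $T(F)$. The calculus of von Mises (1947) derives the behavior of $T(F_n)$ from the smoothness of $T$ in some metric. From one derivative and a quadratic remainder in the Kolmogorov distance, Shao (1988) obtained a Bahadur representation, a normal approximation with error $O(n^{-1/2}\log n)$, and strong consistency of the bootstrap. Dudley (1992) showed that the $p$-variation norms, $p>2$, make more functionals differentiable and still yield the central limit theorem.

The higher-order theory is less complete. Expansions of all orders are known for smooth functions of finitely many means, under a joint or conditional Cramér condition (Bhattacharya and Ghosh, 1978; Bai and Rao, 1991). The usual theory of bootstrap accuracy is set in that model (Hall, 1992). For general functionals, Withers (1983) computed the formal expansions, and He and Lam (2021) note the lack of a general proof of their validity.

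For symmetric statistics, Cramér's condition on the linear part gives error $O(n^{-1})$, and no better if the kernels may depend on $n$ (Bentkus, Götze and van Zwet, 1997). Two-term expansions with a smaller error have been proved under conditions on the quadratic part (Callaert, Janssen and Veraverbeke, 1980; Bickel, Götze and van Zwet, 1986). The error in Bloznelis and Götze (2022) is $O(n^{-1-\nu})$ for a small $\nu>0$.

We ask what the calculus gives when the higher derivatives are only assumed to be bounded. The answers are in terms of a condition $(C_D)$ on the influence function $\phi$. The condition $(C_1)$ holds, for instance, if $\phi$ has bounded variation and the law of $\phi(X_1)$ is not singular. We obtain

(1) the order of validity $\beta^*$ stated in the abstract, together with its sharpness when $3/2<\beta^*<\infty$; under $(C_1)$ it equals $(p+1)/2$;

(2) for the Kolmogorov distance, the equivalence of $(C_1)$ with expansions of every order for all smooth functionals having influence function $\phi$; and

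(3) for the Kolmogorov distance and under $(C_1)$, coverage error $O(n^{-m/2})$ for the $m$ times iterated bootstrap.

Thus the choice among these metrics, which does not matter for the normal limit, determines how far the higher-order theory extends. Throughout, the observations are real, the derivatives of $T$ have bounded kernels, and bootstrap distributions are computed without Monte Carlo error. Section 2 contains the general theorems. Sections 3 and 4 verify their hypotheses for M- and L-estimators.

## 2. General Results

We identify distribution functions with measures, write $\mu g=\int g\,d\mu$, and let $\delta_x$ be the unit mass at $x$. Single points count as intervals. For a finite signed measure $\mu$ and $2<p<\infty$, put

$$\|\mu\|_{[p]}=\sup\Big(\sum_a|\mu(I_a)|^p\Big)^{1/p},\qquad \|\mu\|_{[\infty]}=\sup_I|\mu(I)|,$$

where $\{I_a\}$ ranges over finite families of disjoint intervals and $I$ over intervals. These norms decrease in $p$, and $\|G-F\|_{[\infty]}$ is within a factor 2 of the Kolmogorov distance.

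A *form* of degree $j$ is a map $A(\mu_1,\dots,\mu_j)=\int h\,d\mu_1\cdots d\mu_j$ with a bounded Borel kernel $h$. We write $A(\mu)=A(\mu,\dots,\mu)$. Let $\|A\|_{[p]}$ be the supremum of $|A(\mu_1,\dots,\mu_j)|$ over $\|\mu_l\|_{[p]}\le1$, so that $|h|\le\|A\|_{[p]}$.

The functional $T$ is defined on a convex class $\mathbf F$ containing $F$ and the unit masses on its support. Its values at empirical distributions are assumed measurable.

**Definition.** $T$ is *$k$-smooth* at $F$ for $\|\ \|_{[p]}$ if there are forms $T_j$ of degree $j$, with $\|T_j\|_{[p]}<\infty$, such that

$$T(G)=T(F)+\sum_{j=1}^kT_j(G-F)+O(\|G-F\|_{[p]}^{k+1})\quad\text{as }\|G-F\|_{[p]}\to0,\ G\in\mathbf F .$$

It is *smooth* if it is $k$-smooth for every $k$.

For $k=1$ and $p=\infty$, this is the local Lipschitz differentiability of Shao (1988) with a continuous differential. The kernel $\phi$ of $T_1$, centered so that $F\phi=0$, is the influence function. For $p=\infty$ it has bounded variation. Put $\sigma^2=F\phi^2$.

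For $\tau>0$ and $N\ge1$, let

$$\rho(\tau,N)=\sup\sum_I\Big|\int_Ie^{i\tau\phi}\,dF\Big|,$$

the supremum being over partitions of $\mathbf R$ into at most $N$ intervals $I$. Equivalently, $\rho(\tau,N)=\sup_\theta F\cos(\tau\phi-\theta)$, over step functions $\theta$ with at most $N$ pieces. Cramér's condition is $\limsup_{\tau\to\infty}\rho(\tau,1)<1$. For $0<D\le1$, our condition is

$(C_D)$ for every $\delta\in(0,D)$, $\ \rho(\tau,\tau^{D-\delta})\le1-\tau^{-\delta}$ for all large $\tau$.

It combines conditioning, as in Bai and Rao (1991), with the polynomial slack of Angst and Poly (2017). It is unchanged by rescaling $\phi$. It implies that $\phi(X_1)$ is nonlattice, so $\sigma>0$.

**Proposition 2.1.** (i) If $\phi$ has bounded variation and the law of $\phi(X_1)$ has a nonzero absolutely continuous part, then $(C_1)$ holds.

(ii) Let $F$ be uniform on $[0,1)$. On $[0,1)$, let $r_l(x)=\pm1$ according as the $l$th binary digit of $x$ is 1 or 0, and put $r_l=0$ elsewhere. Let

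$$\phi=\sum_{l\ge1}2^{-d_l}r_l,\qquad d_l=\lfloor l/D\rfloor. \tag{2.1}$$

Then $(C_D)$ and Cramér's condition hold.

**Proof.** Put $f=\phi\circ F^{-1}$ and $g=\tau f-\theta\circ F^{-1}$ on $(0,1)$, where $\theta$ has at most $N$ pieces. Suppose that a measure-preserving injection $\iota$ satisfies $\eta\le|g(\iota u)-g(u)|\le2$ on a set of measure at least $\eta$. On that set, $\cos g(u)+\cos g(\iota u)\le2\cos(\eta/2)$. Hence $\int\cos g\le1-c$, with $c>0$ depending only on $\eta$.

(i) The function $f$ is differentiable a.e. The image of $\{f'=0\}$ is Lebesgue null, so $f'\ne0$ on a set of positive measure. Choose $a>0$ such that $0<a|f'|\le1$ on a set of positive measure, and put $\iota u=u+a/\tau$. Then $\tau[f(\iota u)-f(u)]\to af'(u)$ a.e. Also, $\theta\circ F^{-1}$ agrees at $u$ and $\iota u$ outside a set of measure at most $aN/\tau$. So a fixed $\eta$ works when $N=o(\tau)$.

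(ii) Let $l$ be least with $2^{d_l}\ge\tau$, so that $2^l\ge\tau^D$. Let $\iota$ change the $l$th digit. This changes $\tau\phi$ by an amount between $2^{-1/D}$ and 2. It preserves each of the $2^{l-1}$ dyadic intervals of length $2^{1-l}$, and $\theta$ is constant on all but $N$ of them. So a fixed $\eta$ works when $N=o(\tau^D)$. □

Define

$$\kappa=1-D+D/p,\qquad \beta^*=\frac12+\frac1{2\kappa},\qquad W_n=n^{1/2}[T(F_n)-T(F)]/\sigma,$$

with $\beta^*=\infty$ if $\kappa=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.1.** Let $2<p\le\infty$. Suppose that $T$ is $k$-smooth at $F$ for $\|\ \|_{[p]}$ and that $(C_D)$ holds. If $0<\beta\le k/2$ and $\beta<\beta^*$, then there are polynomials $q_s$, not depending on $n$, such that

$$\sup_x\Big|P(W_n\le x)-\Phi(x)-\Phi'(x)\sum_{1\le s<2\beta}n^{-s/2}q_s(x)\Big|=O(n^{-\beta}). \tag{2.2}$$

**Remarks.** (i) For $p=\infty$ and $D=1$, the error is $O(n^{-k/2})$ for every $k$, with no logarithmic factor.

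(ii) As $D\to0$, $\beta^*$ tends to 1, the exponent of Bentkus, Götze and van Zwet (1997).

A sequence of numbers is called *negligible* if it is $O(n^{-B})$ for every $B$. A sequence of events is negligible if its probabilities are. The letters $C,c$ denote positive constants, and $L$ denotes a fixed power of $\log n$. All three may change from line to line.

We use the following known inequalities. A function of $n$ independent variables, each of which affects it by at most $b$, deviates from its mean by $s$ or more in a given direction with probability at most $\exp(-2s^2/(nb^2))$ (McDiarmid, 1989). For uniform $F$ and $p>2$, $n^{1/2}\|F_n-F\|_{[p]}$ is bounded in probability (Dudley, 1992). These facts and the quantile transformation give, for every $F$ and $n$,

$$P(n^{1/2}\|F_n-F\|_{[p]}>C_p+\lambda)\le e^{-\lambda^2/2},\qquad\lambda>0. \tag{2.3}$$

Next, let $K$ be a distribution function, and let $\mathcal E$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. With hats denoting Fourier–Stieltjes transforms, Esseen's inequalities (see Petrov, 1995) state that for $a>0$,

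$$\sup|K-\mathcal E|\le C\int_{|t|\le a}\frac{|\hat K-\hat{\mathcal E}|}{|t|}\,dt+\frac Ca\sup|\mathcal E'|, \tag{2.4}$$

$$\sup_x\,[K(x+1/a)-K(x-)]\le\frac Ca\int_{|t|\le a}|\hat K|\,dt. \tag{2.5}$$

The proof of Theorem 2.1 rests on three lemmas. The first is where the metric enters. It combines the Rademacher–Menshov dyadic decomposition with averaging over random signs.

**Lemma 2.1.** Let $A$ have degree $j$, kernel $h$ and $\|A\|_{[p]}\le1$. For every integer $N\ge2$, there is a partition of $\mathbf R$ into at most $jN$ intervals such that $h$ oscillates by at most $C_jN^{j/p-1}(\log N)^{j-1}$ on each product of $j$ of these intervals.

**Proof.** Take $s_1<t_1\le s_2<\dots\le s_N<t_N$ and arbitrary $y_1,\dots,y_N\in\mathbf R^{j-1}$. We claim that

$$\sum_{i\le N}|h(s_i,y_i)-h(t_i,y_i)|\le N\varepsilon:=(4N^{1/p})^j(1+\log_2N)^{j-1}. \tag{2.6}$$

Call $\delta_s-\delta_t$ the block with interval $[s,t)$, where $\delta_\infty=0$. A sum, with arbitrary signs, of at most $N$ blocks with disjoint intervals has norm at most $2(2N)^{1/p}\le4N^{1/p}$.

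List the values of one coordinate of the $y_i$ as $z_1>z_2>\cdots$, and put $z_0=\infty$. The blocks $\delta_{z_{(v+1)2^u}}-\delta_{z_{v2^u}}$, $v\ge0$, are said to have level $u$. Blocks of one level have disjoint intervals. By the binary expansion of $a$, each $\delta_{z_a}$ is a sum of blocks of distinct levels $u\le\log_2N$.

By multilinearity, it is enough to fix one level in each coordinate and to bound by $(4N^{1/p})^j$ a sum

$$\sum_i\epsilon_iA(\delta_{s_i}-\delta_{t_i},b_{i2},\dots,b_{ij}).$$

Here $\epsilon_i=\pm1$, the index $i$ runs over a subset, and $b_{il}$ is a block of the chosen level in coordinate $l$. With independent random signs $\xi_l(b)$, this sum equals

$$E\,A\Big(\sum_i\epsilon_i\prod_l\xi_l(b_{il})\,(\delta_{s_i}-\delta_{t_i}),\ \sum_b\xi_2(b)b,\ \dots,\ \sum_b\xi_j(b)b\Big).$$

Every argument has norm at most $4N^{1/p}$, which proves (2.6).

Call a pair $s<t$ bad if $\sup_y|h(s,y)-h(t,y)|>\varepsilon$. Let $\nu(x)$ be the largest number of nonoverlapping bad pairs in $(-\infty,x]$. It is nondecreasing, and $\nu<N$ by (2.6). If $s<t$ is bad, then $\nu(t)>\nu(s)$. The level sets of $\nu$ are therefore at most $N$ intervals, none containing a bad pair. Do this for each of the $j$ variables and take the common refinement. The oscillation on each product is at most $j\varepsilon$. □

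The next lemma bounds the characteristic function at high frequencies. Fixing most of the sample is a familiar device from the work on U-statistics cited above. Lemma 2.1 allows it to be used well beyond frequency $n$ when $\kappa$ is small.

**Lemma 2.2.** Assume $(C_D)$, $\sigma=1$ and $0<\beta<\beta^*$, and fix $k$ and $c>0$. For $cn\le n'\le n$, let

$$\mu=n^{-1/2}\sum_{i\le n'}(\delta_{X_i}-F),\qquad Q=\mu\phi+\sum_{j=1}^kA_j(\mu),$$

where $A_j$ is a form of degree $j$ with $\|A_j\|_{[p]}\le n^{-1/2}L$. Then $Ee^{itQ}$ is negligible, uniformly in $n'$, in the $A_j$, and in $\log n\le|t|\le n^\beta$.

**Proof.** Let $t>0$ and $\tau=tn^{-1/2}$. Choose $\gamma\in(0,1/16]$ with $\kappa(\beta-\frac12)\le\frac12-5\gamma$. Put $\delta=\min(\gamma/\beta,D/2)$, so that $\tau^\delta\le n^\gamma$.

We begin with a general bound. Fix a partition into intervals, and put $\rho=\sum_I|\int_Ie^{i\tau\phi}dF|$. Let

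$$Y=\tau\sum_{i\le M}\phi(X_i)+U+R,$$

where $U$ depends only on which intervals contain $X_1,\dots,X_M$. Suppose that $R$ is a sum of at most $n^C$ terms, each bounded by $n^C$ and each a function of at most $k$ of these variables. Then, for fixed $\ell$,

$$|Ee^{iY}|\le n^{C_\ell}\rho^{M-k\ell}+E|R|^\ell. \tag{2.7}$$

To see this, expand $e^{iR}$ to degree $\ell-1$ and multiply out. Each resulting term is free of at least $M-k\ell$ of the variables. Given the intervals, the variables are independent. Each free variable thus contributes a factor of modulus $|E(e^{i\tau\phi(X_i)}\mid\text{its interval})|$. These factors are independent and have mean $\rho$.

*Case $\tau\le n^{-\gamma}$.* Take $M=n'$, the trivial partition, and $R=t\sum_jA_j(\mu)$. By (2.3), $E|R|^\ell\le Ln^{-\gamma\ell}$. Also $\rho\le e^{-\tau^2/4}$, so the first term of (2.7) is at most $n^{C_\ell}e^{-ct^2}$. This is negligible, and $\ell$ is arbitrary.

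*Case $\tau>n^{-\gamma}$.* Take $M=\lceil n^{3\gamma}\rceil$ and condition on the $X_i$ with $i>M$. Write $\mu=\mu_0+n^{-1/2}\sum_{i\le M}\delta_{X_i}$. Outside a negligible event determined by the conditioning, $\|\mu_0\|_{[p]}\le L$. Then

$$tQ=\text{const}+\tau\sum_{i\le M}\phi(X_i)+\sum_{j=1}^k\ \sum_{i_1,\dots,i_j\le M}g_j(X_{i_1},\dots,X_{i_j}),$$

where $g_j$ is the kernel of a form of norm at most $\tau n^{-j/2}L$.

If $\tau\le n^{1/4}$, use the trivial partition and let $R$ be the last sum. Then $|R|\le L\tau Mn^{-1/2}\le Ln^{-\gamma}$. By $(C_D)$ and the nonlattice property, $1-\rho\ge c\min(\tau^2,\tau^{-\delta})\ge cn^{-2\gamma}$.

If $\tau>n^{1/4}$, apply Lemma 2.1 to each $g_j$ with $N=\lfloor\tau^{D-\delta}/k^2\rfloor$, and take the common refinement. It has at most $\tau^{D-\delta}$ intervals, so $1-\rho\ge\tau^{-\delta}\ge n^{-\gamma}$. Approximate the $g_j$ by step functions, which go into $U$, and let $R$ collect the errors. Since $1-D+jD/p\le j\kappa$, we have $\tau N^{j/p-1}\le C\tau^{\delta+j\kappa}$. Also $\tau^\kappa\le n^{1/2-5\gamma}$. Therefore

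$$|R|\le L\sum_jM^j\tau n^{-j/2}N^{j/p-1}\le Ln^\gamma\sum_j(M\tau^\kappa n^{-1/2})^j\le Ln^{-\gamma}.$$

In both subcases $M(1-\rho)\ge cn^\gamma$, and (2.7) with arbitrary $\ell$ completes the proof. □

The third lemma treats low frequencies. It is stated for a general sampling distribution because we need it for the bootstrap as well.

**Lemma 2.3.** Let $Y_1,\dots,Y_n$ be independent with distribution $G$. Put $Z=n^{-1/2}\sum_i(\delta_{Y_i}-G)$, $\phi_G=\phi-G\phi$ and $v=G\phi_G^2$. Assume $|v-1|\le n^{-1/4}$. For every form $A$ of degree $j\ge0$ and every $B$,

$$E[e^{itZ\phi}A(Z)]=e^{-t^2/2}\Lambda_A(it)+O(n^{-B}),\qquad|t|\le\log n.$$

Here $\Lambda_A$ is a linear combination of finitely many numbers

$$E\Big[A(\delta_{Y_{\pi(1)}}-G,\dots,\delta_{Y_{\pi(j)}}-G)\Big(\sum_{l\le b}\phi_G(Y_l)\Big)^a\Big], \tag{2.8}$$

where $\pi$ maps $\{1,\dots,j\}$ onto $\{1,\dots,b\}$. Its coefficients are fixed polynomials in $it$, $n^{-1/2}$, $v-1$ and the higher cumulants of $\phi(Y_1)$. For $A=1$, every term of $\Lambda_A-1$ contains $it$ and at least one of $n^{-1/2}$ and $v-1$. The error constant depends only on $B$, $j$ and bounds for $\phi$ and the kernel.

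**Proof.** Group the index tuples in $A(Z)$ according to which indices coincide. This gives

$$E[e^{itZ\phi}A(Z)]=\sum_\pi n^{-j/2}\,n(n-1)\cdots(n-b+1)\,f(tn^{-1/2})^{n-b}\,c_\pi(tn^{-1/2}).$$

The sum has one $\pi$ for each partition of $\{1,\dots,j\}$, and $b$ is its number of classes. Also $f(s)=Ge^{is\phi_G}$, and $c_\pi(s)$ is (2.8) with the power replaced by $\exp(is\sum_{l\le b}\phi_G(Y_l))$.

Suppose the partition has $u$ singletons. For each of them, centering allows us to replace $e^{is\phi_G(Y_l)}$ by $e^{is\phi_G(Y_l)}-1$. So the Taylor series of $c_\pi$ begins at order $u$ or later. Since $2b\le j+u$, no positive power of $n$ remains.

Finally, $(n-b)\log f(tn^{-1/2})+t^2/2$ has an expansion in cumulants, each term of which contains $it$ and either $v-1$ or $n^{-1/2}$. Exponentiate it and truncate all series at a sufficiently high order. □

**Proof of Theorem 2.1.** We may take $\sigma=1$. Put

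$$Z=n^{1/2}(F_n-F),\qquad R=\sum_{j=2}^kn^{-(j-1)/2}T_j(Z),\qquad Q=Z\phi+R.$$

By (2.3), $E|R|^\ell=O(n^{-\ell/2})$. Use

$$Ee^{itQ}=\sum_{a<\ell}\frac{(it)^a}{a!}E[e^{itZ\phi}R^a]+O(|t|^\ell E|R|^\ell) \tag{2.9}$$

and Lemma 2.3 with $G=F$. For $|t|\le\log n$, we obtain

$$Ee^{itQ}=e^{-t^2/2}[1+it\Lambda(it)]+O(n^{-\beta-1}),$$

where $\Lambda$ is a polynomial in $it$ and $n^{-1/2}$, divisible by $n^{-1/2}$. The main term is the transform of $\mathcal E=\Phi-\Lambda(-d/dx)\Phi'$.

For $\log n\le|t|\le n^\beta$, both transforms are negligible, by Lemma 2.2. For $|t|\le n^{-\beta}$, their difference is $O(|t|)$. Apply (2.4) with $a=n^\beta$, and discard the terms of $\mathcal E$ that are $O(n^{-\beta})$. This proves (2.2) with $Q$ in place of $W_n$.

Outside a negligible event, $|W_n-Q|\le Cn^{-\beta}\|Z\|_{[p]}^{k+1}$. Split the sample into halves and write $Z=Z'+Z''$ accordingly. Since $\|Z\|_{[p]}\le2\max(\|Z'\|_{[p]},\|Z''\|_{[p]})$, it suffices to show that

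$$\sup_xP(|Q-x|\le Cn^{-\beta}\|Z'\|_{[p]}^{k+1})=O(n^{-\beta}), \tag{2.10}$$

the other half being treated in the same way.

Condition on the first half, and suppose $\|Z'\|_{[p]}\le\log n$. Up to an additive constant, $Q$ then has the form in Lemma 2.2 with $\mu=Z''$. For $|t|\le\log n$, its conditional characteristic function is bounded by $e^{-ct^2}+Ln^{-1/2}$. So the integral of its modulus over $|t|\le n^\beta$ is bounded.

By (2.5), every interval of length $n^{-\beta}$ has conditional probability $O(n^{-\beta})$. The left side of (2.10) is therefore at most

$$Cn^{-\beta}E(1+\|Z'\|_{[p]}^{k+1})+P(\|Z'\|_{[p]}>\log n),$$

which is $O(n^{-\beta})$ by (2.3). □

We turn to the converse. A functional is called quadratic if $T(G)=T(F)+T_1(G-F)+T_2(G-F)$ exactly. It is smooth if both forms have finite norm.

**Theorem 2.2.** (i) Suppose $3/2<\beta^*<\infty$, that is, $0<\kappa<1/2$. For $F$ and $\phi$ as in (2.1), there is a quadratic functional, smooth for $\|\ \|_{[p]}$ and with influence function $\phi$, for which (2.2) fails for every $\beta>\beta^*$, whatever the polynomials $q_s$.

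(ii) Let $F$ be arbitrary, and let $\phi$ have bounded variation, with $F\phi=0$ and $\sigma>0$. The following are equivalent:

(a) $(C_1)$ holds;

(b) every functional that is smooth at $F$ for $\|\ \|_{[\infty]}$, with influence function $\phi$, satisfies (2.2) for every $\beta$;

(c) every quadratic functional of this kind does so.

**Remarks.** (i) For $D=1$, (2.1) is $\phi(x)=2x-1$ on $[0,1)$. So for every finite $p>2$, the exponent $(p+1)/2$ cannot be increased even if $\phi(X_1)$ is uniform.

(ii) Taking $p=\infty$ and $1/2<D<1$ shows that Cramér's condition does not imply (b).

(iii) The construction in part (i) develops the counterexample of Bentkus, Götze and van Zwet (1997). Here the functional does not depend on $n$. We make no claim at the endpoint $\beta=\beta^*$, or about sharpness when $\beta^*\le3/2$.

**Proof.** (i) Put $s_b=\sum_{l\le b}2^{-d_l}r_l$ and $\chi_b=s_{3b}-s_b$. If $g$ is monotone on an interval $I$ and $|g|\le a$, then integration over level sets gives

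$$\Big|\int_Ig\,d\mu\Big|\le3a\sup_{I'\subset I}|\mu(I')|,$$

where $I'$ ranges over intervals. The functions $\phi$ and $s_b$ are monotone on $[0,1)$ and bounded by 1. The function $\chi_b$ is monotone on each of $2^b$ dyadic intervals and bounded by $2^{-d_b}$. By Hölder's inequality,

$$|\mu s_b|\le3\|\mu\|_{[p]},\qquad|\mu\chi_b|\le3\cdot2^{-d_b}2^{b(1-1/p)}\|\mu\|_{[p]}\le6\cdot2^{-\kappa d_b}\|\mu\|_{[p]}.$$

Choose $b_1<b_2<\cdots$ increasing very fast, with $b_\nu\ge3b_{\nu-1}$. Put $\tau_\nu=2^{d_{b_\nu}}$, and let $n_\nu$ be the largest power of 4 not exceeding $4^{-\nu}\tau_\nu^{2\kappa}$. Then $\tau_\nu=n_\nu^{1/(2\kappa)+o(1)}$, and in particular $n_\nu=o(\tau_\nu)$. Define

$$T(G)=G\phi-\sum_\nu n_\nu^{1/2}(Gs_{b_\nu})(G\chi_{b_\nu}).$$

All these functions have $F$-mean zero, and the $\nu$th form has norm at most $18\cdot2^{-\nu}$. So $T$ is quadratic and smooth, with influence function $\phi$.

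Fix a large $\nu$, drop the subscripts, and use sample size $n=n_\nu$. Put $W=n^{1/2}T(F_n)$ and $S=n^{1/2}F_ns$. Let $V$ be $n^{1/2}$ times the sum of the first $\nu-1$ terms of the series at $G=F_n$. If the $b_\nu$ grow fast enough, then

$$W=S-V+(1-S)n^{1/2}F_n\chi+e,\qquad|e|\le Cn^{1/2}\tau^{-3}.$$

The variables $S$ and $V$ depend only on the first $b$ digits of the observations, so they are independent of the $\chi(X_i)$.

Put $t=2\pi n^{1/2}\tau$. Then $tS\in2\pi\mathbf Z$. Also, $tV/2\pi$ is $\tau/n$ times a dyadic rational whose denominator is bounded in terms of $b_{\nu-1}$. Since $\tau/n$ is a power of 2 and is at least $\tau^{1-2\kappa}$, fast growth gives $tV\in2\pi\mathbf Z$.

Fix $\omega\in(0,1/2)$ and put $a=n^{\omega-1/2}$. Let $g(x)$ equal 1 for $|x-1|\le a$, vanish for $|x-1|\ge2a$, and be linear in between. We have $E|W-S+V|\le C/\tau$, so $E|g(W)-g(S-V)|=o(n^{-1/2})$. Also $te=o(n^{-1/2})$. Let $\hat\chi$ be the characteristic function of $\chi(X_1)$. Then

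$$Ee^{itW}g(W)=E\big[g(S-V)\,\hat\chi(2\pi\tau(1-S))^n\big]+o(n^{-1/2}).$$

The integrand on the right is nonnegative, because $\hat\chi$ is real and $n$ is even. It is at least $3/4$ if $|1-S|\le n^{-1/2}/10$ and $|V|\le a/2$.

The first of these events has probability at least $cn^{-1/2}$. Indeed, $|S-n^{1/2}F_n\phi|\le n^{1/2}/\tau=o(n^{-1/2})$, and Theorem 2.1 applies to the linear functional $G\phi$ with $\beta=1$. The second event fails with negligible probability, by (2.3) and the bound $|V|\le Cn^{1/2}\|F_n-F\|_{[p]}^2$. Hence

$$|Ee^{itW}g(W)|\ge cn^{-1/2}.$$

Now suppose that (2.2) holds. The approximating function has uniformly bounded first and second derivatives. Integrating by parts, once for this function and once for the error, gives

$$|Ee^{itW}g(W)|\le C/t+Cn^{-\beta}(ta+1)\le o(n^{-1/2})+Cn^{\omega-\beta}\tau .$$

Therefore $\beta\le\beta^*+\omega$, and $\omega$ is arbitrary.

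(ii) Theorem 2.1 shows that (a) implies (b), and (b) implies (c). Suppose that (a) fails. Let $\langle y\rangle$ be the distance from $y$ to $2\pi\mathbf Z$, so that $1-\cos y\ge2\langle y\rangle^2/\pi^2$. There are then $\delta\in(0,1)$, numbers $\tau_\nu$ increasing as fast as we please, and step functions $\theta_\nu$ with at most $\tau_\nu^{1-\delta}$ pieces, such that

$$F\langle\tau_\nu\phi-\theta_\nu\rangle\le3\tau_\nu^{-\delta/2}.$$

Choose $x_0$ with $0<F(x_0)<1$. Put

$$n_\nu=\lfloor\tau_\nu^{\delta/8}\rfloor,\qquad k_\nu=\lfloor n_\nu F(x_0)\rfloor+2,\qquad e_\nu=k_\nu/n_\nu-F(x_0)\in(1/n_\nu,2/n_\nu].$$

Define step functions $\chi_\nu$ recursively by

$$\tau_\nu e_\nu(\chi_1+\dots+\chi_\nu)\equiv\theta_\nu\pmod{2\pi},\qquad|\chi_\nu|\le\pi n_\nu/\tau_\nu .$$

With fast growth, $\chi_\nu$ has at most $2\tau_\nu^{1-\delta}$ pieces. So $|\mu\chi_\nu|\le2\pi n_\nu\tau_\nu^{-\delta}\|\mu\|_{[\infty]}$, and these bounds are summable. Put $\chi=\sum_\nu\chi_\nu$. Fast growth also makes the terms after the $\nu$th so small that

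$$F\langle\tau_\nu(\phi-e_\nu\chi)\rangle\le4\tau_\nu^{-\delta/2}\le4n_\nu^{-4}.$$

Consider the smooth quadratic functional

$$T(G)=G\phi-[G(x_0)-F(x_0)]\,(G\chi-F\chi).$$

Take $n=n_\nu$ and drop the subscripts. The event $nF_n(x_0)=k$ has probability at least $cn^{-1/2}$. On this event, $n\tau T(F_n)$ is a constant plus $\sum_i\tau(\phi-e\chi)(X_i)$. By Markov's inequality, this sum is within $n^{-2}$ of $2\pi\mathbf Z$ except with probability $4/n$. Also $P(|W_n|>n)=O(1/n)$.

So, with probability at least $cn^{-1/2}$, $W_n$ lies in a fixed union of $O(n^{3/2}\tau)$ intervals of total length $O(1/n)$. Under (2.2), this probability would be $O(n^{-1}+n^{3/2+8/\delta-\beta})$. That is impossible for $\beta\ge5/2+8/\delta$, so (c) fails. □

We now consider the bootstrap, iterated by the prepivoting method of Beran (1987); see also Hall and Martin (1988). Put

$$U_0(G,H)=n^{1/2}[T(H)-T(G)].$$

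Given $U_m$, let $K_m(\cdot,G)$ be the distribution function of $U_m(G,G^*)$, where $G^*$ is the empirical distribution of $n$ draws from $G$. Define

$$U_{m+1}(G,H)=K_m(U_m(G,H),H).$$

The quantity $U_m(F,F_n)$ depends on $F$ only through $T(F)$, and it is nonincreasing in $T(F)$. So the inequality $U_m(F,F_n)\le u$ defines a one-sided confidence interval of nominal level $u$. The case $m=1$ is the ordinary bootstrap and $m=2$ is the double bootstrap.

**Theorem 2.3.** If $T$ is smooth at $F$ for $\|\ \|_{[\infty]}$ and $(C_1)$ holds, then for every $m\ge1$,

$$\sup_{0\le u\le1}|P(U_m(F,F_n)\le u)-u|=O(n^{-m/2}).$$

**Remark.** Smoothness is assumed only at $F$. No derivative of $T$ at an empirical distribution is required.

The coefficients (2.8) involve kernels restricted to diagonals, so we need a class closed under this operation. Call a form, or its kernel, *tame* if $\|A\|_{[p]}<\infty$ for every finite $p>2$. The $T_j$ in Theorem 2.3 are tame.

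**Lemma 2.4.** Tame kernels are closed under sums, products, integration of a variable with respect to $F$, and identification of two variables.

**Proof.** Sums, tensor products and integration are immediate. Other products follow once identification is proved.

Fix $p$ and measures $\mu_3,\dots,\mu_j$ with $\|\mu_l\|_{[p]}\le1$. The kernel $g(x,y)=A(\delta_x,\delta_y,\mu_3,\dots,\mu_j)$ has $[4p]$-norm at most $\|A\|_{[4p]}$. By Lemma 2.1, $g(x,x)$ is uniformly within $Cl\,2^{l/(2p)-l}$ of a step function $g_l$ with at most $2^{l+1}$ pieces. By Hölder's inequality,

$$|\mu(g_{l+1}-g_l)|\le Cl\,2^{l/(2p)-l}\,2^{l(1-1/p)}\|\mu\|_{[p]}=Cl\,2^{-l/(2p)}\|\mu\|_{[p]}.$$

Summing over $l$, as in Young (1936), gives $|\int g(x,x)\,d\mu(x)|\le C\|\mu\|_{[p]}$. □

Take $\sigma=1$. For a pair $(G,H)$, put $\Delta=G-F$ and $Z=n^{1/2}(H-G)$. Let $\mathcal A$ be the algebra of finite sums of terms

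$$n^{-s/2}A(\Delta,\dots,\Delta,Z,\dots,Z),$$

where $s\ge0$ is an integer and $A$ is a tame form or a constant. Let $\mathcal A_0$ consist of the elements free of $Z$.

A term is *small* if $s\ge1$ or if it contains $\Delta$. Sums of small terms are also called small, and they form an ideal. A polynomial in $\mathcal A_0[x]$ is small if its coefficients are. An element $Q\in\mathcal A$ is a *root* if $Q-Z\phi$ is small.

Let $G_0=F$, and let $G_{r+1}$ be the empirical distribution of $n$ draws from $G_r$. By (2.3), for fixed $r$ and outside a negligible event,

$$n^{1/2}\|G_r-F\|_{[3]}+n^{1/2}\|G_{r+1}-G_r\|_{[3]}\le L.$$

At $(G_r,G_{r+1})$, every element of $\mathcal A$ is then at most $L$ in absolute value, and every small element is at most $n^{-1/2}L$.

**Lemma 2.5.** Under the assumptions of Theorem 2.3, let $Q$ be a root and $B>0$. There is a small $q\in\mathcal A_0[x]$ such that, for each $r\ge0$ and outside a negligible event,

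$$\sup_x|P(Q(G_r,G_{r+1})\le x\mid G_r)-\Phi(x)-q(x;G_r)\Phi'(x)|\le n^{-B}. \tag{2.11}$$

If two roots differ by an element of $n^{-l/2}\mathcal A$, $l\ge1$, their polynomials can be chosen to differ by an element of $n^{-l/2}\mathcal A_0[x]$.

**Proof.** Given $G_r=G$, apply (2.9) with $R=Q-Z\phi$, and apply Lemma 2.3 to each term of $R^a$. Write $G=F+\Delta$. By Lemma 2.4, the numbers (2.8) and the cumulants belong to $\mathcal A_0$. Moreover, $v-1=\Delta\phi^2-(\Delta\phi)^2$ is small. Factors $\Delta$ and $n^{-1/2}$ present in a term are retained in its expansion.

As in the proof of Theorem 2.1, this produces a small $q$ whose transform has the required accuracy for $|t|\le\log n$. If $R$ is replaced by $R+n^{-l/2}P$ with $P\in\mathcal A$, every new term carries the factor $n^{-l/2}$. This gives the last assertion.

Put $\beta=B+1$, and fix a finite $p>\max(3,2\beta)$, so that $\beta<\beta^*$ for $D=1$. Let $\psi(t)$ be the conditional characteristic function of $Q(G_r,G_{r+1})$. By (2.4) and Markov's inequality, it remains to show that $E|\psi(t)|^2$ is negligible, uniformly for $\log n\le|t|\le n^\beta$. For $r=0$, this is Lemma 2.2.

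For $r\ge1$, let $G'_{r+1}$ be a conditionally independent copy of $G_{r+1}$, and put $Z'=n^{1/2}(G'_{r+1}-G_r)$. Then

$$E|\psi(t)|^2=E\exp\{it[Q(G_r,G_{r+1})-Q(G_r,G'_{r+1})]\}.$$

Represent $G_l=n^{-1}\sum_iw_i^l\delta_{X_i}$, with weights independent of the $X_i$. Here $w_i^1=1$, and $w^{l+1}$ is multinomial with $n$ trials and probabilities $w^l/n$. Let $w'$ be the weights of $G'_{r+1}$, and put

$$I=\{i:w_i^r=w_i^{r+1}=1,\ w_i'=0\}.$$

A weight equal to 1 becomes 1 at the next stage with probability at least $1/e$, and becomes 0 with probability at least $1/4$. Changing one draw changes the relevant counts by at most 2. McDiarmid's inequality, applied at each stage, gives $|I|\ge c_rn$ outside a negligible event.

Condition on all the weights and on the $X_i$ with $i\notin I$. With $\mu=n^{-1/2}\sum_{i\in I}(\delta_{X_i}-F)$, we have

$$n^{1/2}\Delta=\mu+\mu_1,\qquad Z=\mu_2,\qquad Z'=-\mu+\mu_3,$$

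where $\mu_1,\mu_2,\mu_3$ are fixed by the conditioning. By (2.3) and the triangle inequality, their norms are at most $L$ outside a negligible event. The difference of the two roots is then a constant plus $\mu\phi+\sum_jA_j(\mu)$, with $\|A_j\|_{[p]}\le n^{-1/2}L$. Lemma 2.2 applies. □

**Proof of Theorem 2.3.** Replace $U_0$ by $\Phi(U_0)$, which does not change $U_m$ for $m\ge1$. We prove the following statement by induction on $m\ge0$.

*For every $B$, there are a root $Q$ and a small $q\in n^{-m/2}\mathcal A_0[x]$ such that, for each $r$ and outside a negligible event, (2.11) holds and*

$$|U_m(G_r,G_{r+1})-\Phi(Q(G_r,G_{r+1}))|\le n^{-B}. \tag{2.12}$$

For $m=0$, take

$$Q=n^{1/2}\sum_{j\le k}[T_j(\Delta+n^{-1/2}Z)-T_j(\Delta)]$$

with $k>2B$. This is a root. Smoothness gives (2.12), and Lemma 2.5 gives (2.11).

Assume the statement for $m$, with $2B+2$ in place of $B$, and put $\mathcal E=\Phi+q\Phi'$. All estimates below hold outside negligible events. The same is true of the conditional probabilities of negligible events being smaller than any given power of $n$, by Markov's inequality.

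The derivative of $u\mapsto\mathcal E(\Phi^{-1}(u);G_r)$ is a polynomial in $\Phi^{-1}(u)$ with bounded coefficients, so it is bounded in $L_2(0,1)$. This function is therefore Hölder of order $1/2$ with a bounded constant. From (2.11) and (2.12),

$$\sup_{0\le u\le1}|K_m(u,G_r)-\mathcal E(\Phi^{-1}(u);G_r)|=O(n^{-B-1}). \tag{2.13}$$

Apply (2.13) at stage $r+1$, and use (2.12) and the Hölder bound again. With $Q=Q(G_r,G_{r+1})$, we obtain

$$U_{m+1}(G_r,G_{r+1})=\mathcal E(Q;G_{r+1})+O(n^{-B-1}). \tag{2.14}$$

Next, $[\Phi(x+y)-\Phi(x)]/\Phi'(x)=y-xy^2/2+\cdots$ is a power series in $y$ whose coefficients are polynomials in $x$. Invert it, truncate the inverse, and substitute $q$. This gives a multiple $\tilde q\in\mathcal A_0[x]$ of $q$ such that

$$\mathcal E(x;G)=\Phi(x+\tilde q(x;G))+O(n^{-B-1})$$

when $|x|\le L$ and $\|G-F\|_{[3]}\le n^{-1/2}L$. Define

$$Q^+(G,H)=Q+\tilde q(Q;H),\qquad Q^-(G,H)=Q+\tilde q(Q;G).$$

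Both are roots. Since $H-F=\Delta+n^{-1/2}Z$ and $\tilde q\in n^{-m/2}\mathcal A_0[x]$, their difference lies in $n^{-(m+1)/2}\mathcal A$. By (2.14), $Q^+$ satisfies (2.12) for $m+1$.

If a distribution function $K$ is within $\varepsilon$ of a continuous function $\mathcal E$, its jumps are at most $2\varepsilon$. For $Y\sim K$, the distribution function of $\mathcal E(Y)$ is then within $3\varepsilon$ of the uniform one. Apply this to $Q$, conditionally on $G_r$. Since $\Phi(Q^-)=\mathcal E(Q;G_r)+O(n^{-B-1})$, we get

$$\sup_x|P(Q^-\le x\mid G_r)-\Phi(x)|=O(n^{-B-1}).$$

Let $q^\pm$ be the polynomials given by Lemma 2.5 for $Q^\pm$, with accuracy $n^{-B-1}$. Subtracting the two expansions shows that $Q^+$ satisfies (2.11) with the polynomial $q^+-q^-\in n^{-(m+1)/2}\mathcal A_0[x]$. This completes the induction.

Finally, take $r=0$ and $B\ge m/2$ in (2.13). Then $\Delta=0$, so the coefficients of $q$ are nonrandom and $O(n^{-m/2})$. The theorem follows. □

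## 3. M-estimators

Let $T(G)$ be a solution in $t$ of $\int\psi(x,t)\,dG(x)=0$. Put $\theta=T(F)$ and $\lambda(t)=\int\psi(x,t)\,dF(x)$. Let $\mathbf B_p$ be the Banach space of kernels of degree one with finite $[p]$-norm. Thus $\mathbf B_\infty$ consists of the functions of bounded variation.

**Theorem 3.1.** Suppose that $t\mapsto\psi(\cdot,t)$ is $k+1$ times continuously differentiable from a neighborhood of $\theta$ into $\mathbf B_p$. Suppose also that $\lambda'(\theta)\ne0$ and that $T(G)\to\theta$ as $\|G-F\|_{[p]}\to0$. Then $T$ is $k$-smooth at $F$ for $\|\ \|_{[p]}$, with $\phi=-\psi(\cdot,\theta)/\lambda'(\theta)$.

**Proof.** Complete the space of finite signed measures in $\|\ \|_{[p]}$. The map $(\mu,t)\mapsto(F+\mu)\psi(\cdot,t)$ is $k+1$ times continuously differentiable near $(0,\theta)$. The implicit function theorem gives a locally unique solution $t(\mu)$ with the same smoothness. By continuity, $T(G)=t(G-F)$ for $G$ near $F$.

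Implicit differentiation expresses the Taylor terms at 0 as polynomials in the numbers $\mu\,\partial_t^j\psi(\cdot,\theta)$. They are therefore forms of finite norm, and Taylor's formula bounds the remainder. □

Theorem 2.1 thus applies under a condition on $\psi(\cdot,\theta)$ alone. Nothing is required of the joint law of the derivatives $\partial_t^j\psi(X_1,\theta)$. For example, $\psi(x,t)=\arctan(x-t)$ satisfies the hypotheses for $p=\infty$ and every $k$. If $F$ has a nonzero absolutely continuous part, then (2.2) holds for every $\beta$, and Theorem 2.3 applies.

## 4. L-estimators

Consider

$$T(G)=\int_0^1G^{-1}(u)J(u)\,du.$$

In general its Taylor terms are not functions of finitely many means. Helmers (1980) obtained expansions with error $o(n^{-1})$ for smooth $J$. The next result gives every order and requires no smooth density.

**Theorem 4.1.** Suppose that $J^{(k-1)}$ exists and is Lipschitz continuous on $[0,1]$. Suppose that either $J$ vanishes outside $[\alpha,1-\alpha]$ for some $\alpha>0$, or all members of $\mathbf F$ are carried by one bounded interval. Assume that the absolutely continuous part of $F$ gives positive mass to $\{x:J(F(x))\ne0\}$. Then (2.2) holds with $\beta=k/2$. If $J$ is infinitely differentiable, the conclusion of Theorem 2.3 holds for every $m$.

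**Proof.** Put $\Psi(u)=\int_0^uJ$. By Fubini's theorem, there is a bounded interval $[a,b]$ such that, for $G$ near $F$ in the Kolmogorov distance,

$$T(G)-T(F)=-\int_a^b[\Psi(G(y))-\Psi(F(y))]\,dy.$$

In the trimmed case, take $F(a)<\alpha/2$ and $F(b)>1-\alpha/2$. Taylor's formula for $\Psi$ shows that $T$ is $k$-smooth for $\|\ \|_{[\infty]}$, with

$$T_j(\mu_1,\dots,\mu_j)=-\frac1{j!}\int_a^bJ^{(j-1)}(F(y))\prod_{l=1}^j\mu_l((-\infty,y])\,dy.$$

The influence function is Lipschitz, has bounded variation, and satisfies $\phi'=J\circ F$ a.e. on $(a,b)$. A Lipschitz function maps an absolutely continuous measure carried by $\{\phi'\ne0\}$ to an absolutely continuous measure. So $(C_1)$ holds by Proposition 2.1(i), and Theorems 2.1 and 2.3 apply. □
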